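# Consistent Genetic Programming without Bloat: An Algebraic Dichotomy for Real-Number Machines

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In Genetic Programming (GP), the exact minimizer of a suitably penalized fitness is known to be Universally Consistent and free of code bloat. This paper determines when an *algorithm* can have both properties. The setting is binary classification by trees with real constants, arithmetic, tests, and finitely many unary analytic primitives that generate an o-minimal structure, such as exp, log or tanh. Algorithms compute exactly on real numbers, with semialgebraic operations and analytic operations of bounded arity. They have no time limit, but must halt almost surely on every problem.

With at least two input variables, such an algorithm can be Universally Consistent and bloat-free if and only if all primitives are algebraic. If one primitive is transcendental, every consistent algorithm returns programs of unbounded size on some noise-free problem whose target is a fixed program, and no algorithm has a distribution-free convergence rate. For algorithms that see the inputs only through the labels that programs assign to them, both failures occur even with arithmetic alone, on a three-node target. The bad input density depends on the algorithm and cannot be required to be bounded.

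## 1. INTRODUCTION

Code bloat is the growth of programs beyond what the problem requires. Many remedies exist, and each risks discarding large programs that were really needed. A basic question is whether some remedy removes bloat on all problems without losing accuracy on any.

Gelly, Teytaud, Bredeche and Schoenauer [14] made this question precise for programs with arithmetic, tests and the exponential. They proved that a growing size limit and a vanishing parsimony pressure together give convergence to the best possible error, with bounded size whenever an optimal program exists. Their proof assumes that GP finds a global optimum of the penalized fitness. They pointed out that this is an idealization, and suggested studying whether variation operators could contribute to the same guarantee.

We show that, for their function set, the assumption cannot be removed. No algorithm in a very broad model has their guarantee, whatever fitness it uses and whether or not it tries to optimize one. We also identify the function sets for which the guarantee is attainable.

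Section 2 reviews earlier work. Section 3 gives the setting, summarizes the results and discusses their meaning for GP. Section 4 collects the classical theorems that we use. Section 5 contains the formal statements and proofs, and Section 6 concludes.

## 2. CODE BLOAT IN GP

Three lines of work bear on our question.

- **Explanations of bloat.** The intron, removal bias and "fitness causes bloat" theories describe mechanisms of growth [17, 24]. They do not exclude that a better algorithm escapes them.
- **Statistical guarantees.** The analysis of [14] was continued in [3], and generalization bounds for GP trees appear in [20]. These results do not supply a search procedure that attains the penalized optimum.
- **Limits of computation.** Turing computability has been studied for GP [25], for PAC learning [1, 2], and for training networks with transcendental activations [15]. Continuously differentiable perfect training algorithms are ruled out for certain networks in [16]. Our algorithms are stronger: they may be discontinuous, test exact equality, use any oracle on discrete data, and return programs of any size.

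The closest mathematical precedent is the failure of quantifier elimination for transcendental functions, due to van den Dries [9] and based on an example of Osgood; see also Gabrielov [13]. Randriambololona [22] showed that restricted analytic functions of bounded arity do not generate all global subanalytic sets. We need a different statement, about an explicit family of plane curves and arbitrarily many points on them (Lemma 2).

Three of our techniques are borrowed. Differentiating a shortest relation is classical in differential algebra, as in Ax [5]. Propagating algebraicity along curves follows Sharipov and Sukhov [23] and Merker [19]. Stacking hard problems on vanishing masses is standard in slow-rate theorems [8, Ch. 7].

## 3. CONTEXT AND MAIN RESULTS

### 3.1 Universal Consistency and bloat

Let Σ be a finite set of *primitives*, each a real-analytic function on an open interval. We assume throughout that Σ is *tame*, meaning that $(\mathbb R,+,\times,<,\Sigma)$ is o-minimal. Any selection among exp, log, tanh, arctan, real powers, and sine on a bounded interval is tame [11]. A function is *algebraic* if its graph satisfies a nontrivial polynomial equation, and *transcendental* otherwise.

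A *program* $P$ is a tree. Its leaves are variables $x_1,\dots,x_d$ or real constants. Its nodes are $+,-,\times,/$, primitives, and "if $a>0$ then $b$ else $c$". Undefined operations return 0. We set $P(x)=1$ if the value at the root is positive, and $P(x)=0$ otherwise. The *shape* of $P$ is its tree with the constants left blank, and $|P|$ is its number of nodes. The programs of size at most $k$ form a class $\mathcal F_k$, of VC-dimension $V_k$.

A *problem* is a distribution of $(X,Y)\in\mathbb R^d\times\{0,1\}$. The error of $P$ is $L(P)=\Pr(P(X)\ne Y)$, and $L^*$ is the Bayes error. A problem is *exact* if some program has error zero. From the first $s$ terms of an i.i.d. sequence of examples, an algorithm produces a program $\hat P_s$. The algorithm

- is **Universally Consistent** if $L(\hat P_s)\to L^*$ almost surely on every problem;
- is **bloat-free** if $\sup_s|\hat P_s|<\infty$ almost surely whenever some program has error $L^*$;
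- has a **distribution-free rate** if, for each $k$, $\mathbb E L(\hat P_s)\to0$ uniformly over the problems on which some member of $\mathcal F_k$ has error zero.

Bloat-freeness excludes what [14] calls functional bloat. It asks only for bounded size, not minimal size.

### 3.2 Machines vs black-box algorithms

We use a generous variant of the Blum–Shub–Smale model [6]. A **machine of arity $r\ge1$** draws a random seed, independent of the examples. For each seed, sample size and vector of labels, it has a possibly infinite computation tree, which is run on the coordinates of $X_1,\dots,X_s$. A node does one of the following:

- applies a semialgebraic function $\mathbb R^m\to\mathbb R$ to earlier values, with $m$ arbitrary (this includes constants, arithmetic and polynomial root finding);
- applies an analytic function defined on an open subset of $\mathbb R^m$, with $m\le r$;
- branches on the sign of an earlier value;
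- stops and returns a program whose shape is attached to this leaf and whose constants are earlier values.

A run *ends* if it reaches a leaf without calling a function outside its domain. We require that runs end almost surely on every problem, and that paths and outputs be measurable in the seed and the sample. A *machine* is a machine of some arity. Its instructions need not belong to Σ, and its trees need not be computable.

A **black-box algorithm** is a machine that accesses the inputs only by running programs on them. Each internal node of its tree carries a program $P$ and an index $i$, and branches on the bit $P(X_i)$. Each leaf carries a complete program.

GP driven by classification errors is black-box, whatever its population, selection, variation operators and bloat control. So is any procedure that reads finitely many digits of each input, even adaptively. GP that also tunes constants by finitely many exact gradient or Newton steps is a machine.

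### 3.3 Overview of results

The negative results concern $d=2$, in either of two cases.

- **Case M.** Some primitive is transcendental, and the algorithm is a machine of arity $r$. The target has size $O(r)$.
- **Case B.** Σ is any tame set, possibly empty, and the algorithm is black-box. The target is the test $x_2>\theta$.

In both cases we prove the following.

- Every consistent algorithm bloats almost surely on some exact problem whose inputs have a density (Theorem 6).
- An algorithm that always fits noise-free training data exceeds, infinitely often on some such problem, any prescribed size limit of VC-dimension $o(s)$ (Theorem 6).
- For every sample size, some exact problem forces an expected error almost as large as $1/2$ (Theorem 7).

Proposition 8 gives the positive results. Theorem 9 concludes that a Universally Consistent, bloat-free machine exists exactly when $d=1$ or all primitives are algebraic.

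### 3.4 Discussion

The mechanism is as follows. Put examples exactly on the decision boundary of a small program, with rapidly alternating labels. A consistent algorithm must answer with a large program. Now move each example very slightly to the side indicated by its label. The small program becomes perfect, but an algorithm that does not notice the move still returns a large one.

Points on an algebraic curve of bounded degree satisfy a determinant equation, which a machine can test. The main work is to show that, for a suitable family of transcendental curves, no equation available to the machine can play this role.

The limits of the results should be kept in mind. The bad problem depends on the algorithm, and its inputs accumulate near the decision boundary, so the argument does not apply to inputs of fixed finite precision. Size is shown to diverge along a subsequence. We treat classification, as do the proofs of [14], and make no claim about least squares.

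## 4. ELEMENTS OF LEARNING THEORY AND REAL GEOMETRY

Write $\hat L$ for the empirical error on $s$ examples.

**Theorem A** ([8, Ch. 12–13], [12]). For a class of VC-dimension $V\ge1$,
$$\Pr\big(\sup|\hat L-L|>\epsilon\big)\le 8(s+1)^Ve^{-s\epsilon^2/32}.$$
The class induces at most $(en/V)^V$ labellings of $n\ge V$ points. It is totally bounded in $L^1(\nu)$ for every probability measure $\nu$.

**Theorem B** ([10, Ch. 3–5]). In an o-minimal expansion of the real field, a definable family of sets has finite VC-dimension. The members of a definable family of subsets of $\mathbb R$ are unions of a bounded number of points and intervals. The boundary of a definable subset of $\mathbb R^d$ is Lebesgue-null.

Each $\mathcal F_k$ has finitely many shapes and is therefore a definable family. In particular $V_k<\infty$.

**Theorem C** ([7, Ch. 2 and 8], [10, Ch. 6]). Projections of semialgebraic sets are semialgebraic and admit semialgebraic sections. The domain of a semialgebraic function splits into finitely many semialgebraic analytic submanifolds, on each of which the function is analytic. An analytic function on a connected open semialgebraic set is algebraic if and only if it is semialgebraic. Hence algebraic analytic maps are closed under arithmetic, composition and local inversion.

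**Theorem D** ([4, Th. 8.14]). A class with $m$ real parameters, computed by at most $t$ arithmetic operations, exponentials and tests, has VC-dimension at most $t^2m(m+19\log_2(9m))$.

A union over shapes gives $V_k=O(k^4)$ when $\Sigma=\{\exp\}$.

We also use the fact that a nonzero analytic function on a connected analytic manifold vanishes only on a closed null set. In particular, the analytic functions on such a manifold form an integral domain. We call their quotients meromorphic.

## 5. RESULTS

Lemmas 1 and 2 are the algebraic core, and are needed only in Case M. Lemmas 3 and 4 show that small moves off the decision boundary go unnoticed. Lemma 5 combines infinitely many such moves into one problem. The theorems then follow.

**The targets.** Until Theorem 7 we take $d=2$. We use bounded open intervals $I,J$, an open ball Θ of parameters, and programs $f_\theta$ of a fixed shape with root value $h_\theta$. They will satisfy
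$$\operatorname{sign}h_\theta(x_1,x_2)=\operatorname{sign}\big(x_2-\gamma_\theta(x_1)\big)\quad\text{on }\bar I\times J,\tag{1}$$
where $\gamma$ is definable, analytic in $(\theta,x_1)$, and takes its values in a compact interval $J_0\subset J$.

In Case B, take $I=\Theta=(0,1)$, $J=(-1,2)$, $h_\theta=x_2-\theta$ and $\gamma_\theta=\theta$.

In Case M, fix a transcendental $\phi\in\Sigma$. Let $\theta=(\alpha,\beta)\in\mathbb R^{r+6}$, where $\alpha,\beta$ are polynomials in one variable of degrees at most $r+1$ and 3. Put
$$g_\theta=\beta\circ\alpha,\qquad h_\theta(x)=g_\theta(x_2)-\phi(g_\theta(x_1)).$$
This is a tree of size $O(r)$. Choose $\bar I$ inside the domain of $\phi$, and $J_0\subset J$ with $\phi(\bar I)$ in the interior of $J_0$. Let Θ be a small ball around $(\mathrm{id},\mathrm{id})$. Then $g_\theta'>0$ on $\bar I\cup\bar J$, and (1) holds with $\gamma_\theta=(g_\theta|_J)^{-1}\circ\phi\circ g_\theta$.

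Polynomials in one variable will act on vectors coordinatewise. Given $M$ and $\beta$, define rational vector fields on $\mathbb R^M$ by
$$D_k=\sum_{j=1}^M\frac{w_j^k}{\beta'(w_j)}\frac{\partial}{\partial w_j}\quad(0\le k\le3),\qquad D_{k+1}=[D_2,D_k]\quad(k\ge3).$$
Let $\Delta(w,\beta)=\det(D_0,\dots,D_{M-1})$. Since $[w^2\partial,w^k\partial]=(k-2)w^{k+1}\partial$, the function $\Delta(w,\mathrm{id})$ is a nonzero multiple of the Vandermonde determinant. So Δ is a nonzero rational function.

**Lemma 1 (algebraicity).** Suppose that $(\beta^0)'(w^0_j)\ne0$ for all $j$ and that $\Delta(w^0,\beta^0)\ne0$. Let $G$ be analytic near $\beta^0(w^0)$. Assume that, near $(w^0,\beta^0)$,
$$G(\beta(w))=p(w,\beta)/q(w,\beta),\tag{2}$$
where $p,q$ are polynomials in the four coefficients of $\beta$, with coefficients analytic in $w$, and $q(w^0,\beta^0)\ne0$. Then $G$ is algebraic near $\beta^0(w^0)$.

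**Proof.** Differentiate (2) in $w_j$ and divide by $\beta'(w_j)$. By induction, all partial derivatives of $G$ have representations of the form (2) on one common neighbourhood, with denominators that are products of $q$ and the $\beta'(w_j)$. Choose a small open box $\Omega\ni w^0$ on which these representations hold, $\beta^0$ is a diffeomorphism, and $q(\cdot,\beta^0)$ and $\Delta(\cdot,\beta^0)$ do not vanish. The fields $D_k$ are now those of $\beta^0$.

Let $\psi$ be an algebraic analytic immersion of a ball of $\mathbb R^n$ into Ω. Call it *admissible* if $F\circ\beta^0\circ\psi$ is algebraic for every partial derivative $F$ of $G$, of any order including zero. A point is admissible, with $n=0$. Take an admissible $\psi$ with $n$ maximal.

Suppose that some $D_k$ with $k\le3$ is not tangent to $\psi$ at a parameter $t^0$. Near $(t^0,0)$, define $\psi^+$ by
$$\beta^0(\psi^+(t,\tau))=\beta^0(\psi(t))+\tau\,\psi(t)^k.$$
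This map is algebraic. It is an immersion because $\partial_\tau\psi^+(t,0)=D_k(\psi(t))$. We show that it is admissible.

For a partial derivative $F$ of $G$, expand
$$f(t,\tau)=F\big(\beta^0(\psi(t))+\tau\psi(t)^k\big)=\sum_{i\ge0}f_i(t)\tau^i.$$
By the chain rule and the admissibility of $\psi$, every $f_i$ is algebraic. Apply the representation (2) of $F$ to the polynomial $y\mapsto\beta^0(y)+\tau y^k$. It shows that $f$ is a quotient of polynomials in $\tau$, of degree at most some $e$, with coefficients analytic in $t$. Hence the linear system
$$\sum_{i=0}^e b_if_{m-i}=0\qquad(m>e)$$
has a nonzero solution $(b_i)$ in the meromorphic functions of $t$. It therefore has one in the subfield generated by its coefficients $f_i$. For this solution, $(\sum_i b_i\tau^i)f$ is a polynomial in $\tau$ with algebraic coefficients. So $f$ is algebraic, and $\psi^+$ contradicts the maximality of $n$.

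Thus $D_0,\dots,D_3$ are everywhere tangent to $\psi$, and so are their brackets. Since $\Delta\ne0$, we get $n=M$. Then $\beta^0\circ\psi$ is an algebraic local diffeomorphism, so $G$ is algebraic on an open subset of $\beta^0(\Omega)$. Its polynomial equation extends to all of $\beta^0(\Omega)$ by analyticity. ∎

We now consider $N\ge1$ points on a common curve, in Case M. Put $M=2N$ and list their coordinates as $v\in\mathbb R^M$. Write $w=\alpha(v)$ and $\xi=\beta(w)$, and define
$$\Gamma=(\operatorname{graph}\phi)^N,\qquad \mathcal Z=\{(v,\theta)\in(I\times J)^N\times\Theta:\ \xi\in\Gamma\}.$$
The set $\mathcal Z$ is an analytic manifold with coordinates $(\theta,t)\in\Theta\times I^N$, the $i$-th point being $(t_i,\gamma_\theta(t_i))$.

Transcendence enters only through the following fact.

> (∗) An algebraic analytic function on a connected open set is zero if it vanishes on a nonempty relatively open subset of Γ.

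For polynomials, this follows from the transcendence of $\phi$, applied to one pair of variables at a time. For a nonzero algebraic $G$, take an equation $\sum_i c_i(\xi)G^i=0$ of least degree in $G$. Then $c_0$ is a nonzero polynomial that vanishes wherever $G$ does, which proves (∗).

A *patch* is a pair $(U,Z)$, where $U\subset\mathbb R^M$ is open and connected, and $Z$ is a nonempty connected open subset of $\mathcal Z$ contained in $U\times\Theta$. A ring $A\supset\mathbb R[v]$ of analytic functions on $U$ is **good** if

- the partial derivatives of its elements lie in its fraction field;
- no nonzero element of $A[\theta]$ vanishes identically on $Z$.

By analyticity, a good ring stays good when the patch is shrunk.

**Lemma 2 (instructions preserve good rings).** On any patch:

(a) The ring $\mathbb R[v]$ is good.

(b) If $A$ is good and $y$ is analytic on $U$ and algebraic over $A$, then $A[y]$ is good.

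(c) Let $A$ be good, let $u=(u_1,\dots,u_m)\in A^m$ with $m\le r$, and let Φ be analytic on an open set $O\supset u(U)$. Then some good ring contains both $A$ and $\Phi\circ u$.

**Proof.** (a) Let $H\in\mathbb R[v,\theta]$ vanish on $Z$. For each $\theta$ in the projection of $Z$, apply (∗) to $\xi\mapsto H(g_\theta^{-1}(\xi),\theta)$, using the inverses of $g_\theta$ on $I$ and on $J$. This gives $H(\cdot,\theta)=0$ for an open set of $\theta$. So $H=0$.

(b) Differentiating the minimal equation of $y$ gives the first condition. A nonzero $H\in A[y][\theta]$ is algebraic over $A[\theta]$. The constant term of an equation of least degree for $H$ is a nonzero element of $A[\theta]$ that vanishes wherever $H$ does. So $H$ cannot vanish on $Z$.

(c) Let $K$ be the fraction field of $A$. Let $E$ be the ring of all $F\circ u$ with $F$ analytic on $O$, and let $A'$ be the ring generated by $A$ and $E$. The first condition holds for $A'$ by the chain rule.

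Suppose that the second fails. Among the nonzero functions
$$H=\sum_{k=1}^n a_ke_k,\qquad a_k\in A[\theta],\quad e_k\in E,$$
that vanish on $Z$, choose one with $n$ minimal. Then $a_1\neq0$. Put $R=H/a_1$.

*Step 1: $R$ depends only on $u$ and $\xi$.* Let $D$ be a vector field in the variables $(v,\theta)$, with coefficients in $K(\theta)$, such that $Du=0$ and $D\xi=0$. After multiplying it by a nonzero element of $A[\theta]$, we may assume that its coefficients and all the $Da_k$ lie in $A[\theta]$.

The local flow of $D$ preserves $\xi$, so $D$ is tangent to $Z$ and $DH$ vanishes on $Z$. Also $De_k=0$. Hence
$$a_1DH-(Da_1)H=\sum_{k=2}^n(a_1Da_k-a_kDa_1)e_k$$
vanishes on $Z$ and has fewer than $n$ terms. It is therefore zero, which means $DR=0$.

The Jacobian matrix of $(u,\xi)$ has entries in $K(\theta)$, so such fields $D$ span its kernel over the meromorphic functions. Thus $dR$ is a meromorphic linear combination of the $du_l$ and $d\xi_j$. Let $\rho\le r$ be the generic rank of $du$, and let $\bar u$ consist of $\rho$ components of $u$ with generically independent differentials. Then $dR$ is a meromorphic combination of $d\bar u$ and $d\xi$.

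*Step 2: the map $(v,\alpha)\mapsto(\bar u,w)$ is generically a submersion.* It suffices to find one point where it is, with $\alpha$ unrestricted. Choose $v\in U$ with distinct coordinates, and a set $S$ of $\rho$ indices, such that $\partial\bar u/\partial v_S$ is invertible at $v$. Choose $\alpha$ with $\alpha'(y)=\prod_{j\in S}(y-v_j)$. This is allowed because $\rho+1\le r+1$.

A variation $(\dot v,\dot\alpha)$ gives
$$\dot w_j=\dot\alpha(v_j)+\alpha'(v_j)\dot v_j.$$
We can prescribe $\dot w_j$ for $j\in S$ by choosing $\dot\alpha$ through interpolation. We can then prescribe $\dot w_j$ for $j\notin S$ by choosing $\dot v_j$. Finally, $\dot v_S$ does not affect $\dot w$, and can be chosen to prescribe the variation of $\bar u$. Hence some maximal minor of the Jacobian is a nonzero element of $K[\theta]$.

*Step 3: choice of a base point.* This minor, $a_1$, and $\Delta(\alpha(v),\beta)$ are nonzero elements of $K(\theta)$. Since $A$ is good, there is a point $z^0=(v^0,\alpha^0,\beta^0)\in Z$ where none of their numerators or denominators vanishes. Write $c^0,w^0,\xi^0$ for the values of $\bar u,w,\xi$ there.

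We have $(\beta^0)'(w_j^0)\ne0$ because $g_\theta'>0$ on $I\cup J$. So $(\bar u,\xi)$ is a submersion at $z^0$. By Step 1, there is an analytic $G$ on a product of balls around $(c^0,\xi^0)$ such that $R=G(\bar u,\xi)$ near $z^0$.

*Step 4: contradiction.* Let $\sigma(c,w)=(v,\alpha)$ be an analytic local section of the submersion in Step 2, passing through $(v^0,\alpha^0)$. Near $(c^0,w^0,\beta^0)$,
$$G(c,\beta(w))=\frac{H(\sigma(c,w),\beta)}{a_1(\sigma(c,w),\beta)}.$$
For each fixed $c$ near $c^0$, this has the form (2). By Lemma 1, $G(c,\cdot)$ is algebraic.

If $\xi\in\Gamma$ is near $\xi^0$, write $\xi=\beta^0(w)$ with $w$ near $w^0$. Then $(\sigma(c,w),\beta^0)\in Z$, so $G(c,\xi)=0$. By (∗), $G(c,\cdot)=0$. As this holds for all $c$ near $c^0$, the function $H$ vanishes on a neighbourhood of $z^0$ in $U\times\mathbb R^{r+6}$. Hence $H=0$, a contradiction. ∎

**Lemma 3 (stability of runs).** Assume Case M or Case B. Fix the seed, the sample size, the labels, and all but $N$ of the inputs. Place the remaining inputs at $(t_i,\gamma_\theta(t_i))$. For Lebesgue-almost every $(\theta,t)\in\Theta\times I^N$, if the run ends, then it ends at the same leaf after every sufficiently small move of these $N$ inputs in the plane.

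**Proof.** In Case B, the tree contains countably many programs. By Theorem B, each is locally constant outside a null subset of the plane. For almost every $(\theta,t)$, the points $(t_i,\theta)$ avoid all these sets. A run that ends makes finitely many queries, which proves the claim.

In Case M, the fixed inputs act as constants. Call a patch $(U,Z)$ *$n$-stable* if all $v\in U$ follow the same first $n$ steps, without illegal calls, and all computed values lie in one good ring as functions of $v$. A run that has stopped stays at its leaf.

We show by induction that almost every point of $\mathcal Z$ whose first $n$ steps are legal lies in an $n$-stable patch. For $n=0$ this is Lemma 2(a). The union of the $n$-stable patches is covered by countably many of them, so it suffices to treat the next step on one patch, with good ring $A$.

- *A test of $u\in A$.* If $u=0$, its outcome is constant. Otherwise $u$ vanishes only on a null subset of $Z$. Around any other point, shrink the patch so that the sign of $u$ is constant on $U$.

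- *An analytic instruction $\Phi(u)$.* Around any point where the call is legal, shrink the patch so that $u(U)$ lies in the domain of Φ. Apply Lemma 2(c).

- *A semialgebraic instruction $\Phi(u)$.* Split the domain of Φ as in Theorem C. The piece containing $u(v)$ is determined by the signs of finitely many elements of $A$. As for tests, around almost every point we can shrink the patch so that $u(U)$ lies in one piece. Then $y=\Phi\circ u$ is analytic.

  Describe the graph of Φ by sign conditions on polynomials $q_i$. For each $v$, some $q_i(u(v),\cdot)$ is a nonzero polynomial vanishing at $y(v)$, since otherwise the graph would contain a vertical segment. So the product of those $q_i(u,\cdot)$ that are nonzero polynomials over $A$ annihilates $y$. Apply Lemma 2(b).

Taking the union of the exceptional null sets over all $n$ completes the proof. ∎

A *step labelling* $\ell:I\to\{0,1\}$ is a function that is constant on each of $m$ equal half-open subintervals, for some $m$. There are countably many. Let $T$ and $W$ be independent and uniform on $I$ and $[1,2]$. Let $C_{\theta,\ell,\delta}$ be the law of
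$$Y=\ell(T),\qquad X=\big(T,\ \gamma_\theta(T)+\delta(2Y-1)W\big).$$

Call a problem *$\theta$-separated* if $X$ has a Lebesgue density, $X\in I\times J$, and $Y=f_\theta(X)$ almost surely. By (1) and the continuity of $\gamma$, for each small $\delta>0$ the problem $C_{\theta,\ell,\delta}$ is $\theta'$-separated for all $\theta'$ in a neighbourhood of $\theta$.

**Lemma 4 (transfer).** Assume Case M or Case B. Fix a problem $Q$ and $\epsilon\in(0,1]$, and put
$$\pi_\delta=(1-\epsilon)Q+\epsilon C_{\theta,\ell,\delta}.$$
Couple the runs for different $\delta$ by using the same seed, mixture choices, examples from $Q$, and variables $T_i,W_i$. For almost every $\theta$, every step labelling $\ell$ and every $s$, the runs under $\pi_0$ and $\pi_{1/n}$ end at the same leaf with probability tending to 1 as $n\to\infty$.

**Proof.** Fix $\ell$ and $s$. The coupled runs have the same labels, and hence the same tree. Consider the measurable event that the run under $\pi_0$ ends, but that for infinitely many $n$ the run under $\pi_{1/n}$ does not end at the same leaf.

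Fix everything except $\theta$ and the $T_i$. There are finitely many label vectors, so by Lemma 3 this event is null in $(\theta,T)$. By Fubini's theorem, it has probability zero for almost every $\theta$. The run under $\pi_0$ ends almost surely, so the claim follows for this $\ell$ and $s$. There are countably many such pairs. ∎

**Lemma 5 (stacking).** Assume Case M or Case B, and let $b(j,s)$ be integers. Suppose that, for every $j\ge1$, $\theta\in\Theta$, $\theta$-separated $Q$ and $\epsilon\in(0,1)$, there are a step labelling $\ell$ and an $s\ge j$ with
$$\Pr_{\pi_0}\big(|\hat P_s|\le b(j,s)\big)\le2^{-j}.$$
Then there are $\theta^*\in\Theta$, a $\theta^*$-separated problem, and sample sizes $s_j\ge j$ such that, almost surely, $|\hat P_{s_j}|>b(j,s_j)$ for all large $j$.

**Proof.** We construct problems $Q_j$ and nested closed balls $B_j\subset\Theta$ of positive radius, such that $Q_j$ is $\theta$-separated for every $\theta\in B_j$. Let $Q_0$ be uniform on a square in $I\times J$ lying above $I\times J_0$, with label 1. Take any $B_0$, and put $\epsilon_1=1/2$.

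At stage $j$, choose $\theta_j$ in the interior of $B_{j-1}$ for which Lemma 4 holds with $Q=Q_{j-1}$ and $\epsilon=\epsilon_j$. The hypothesis supplies $\ell_j$ and $s_j$. The leaf determines the size of the output. So, for $\delta=1/n$ small enough, the problem $Q_j=\pi_\delta$ satisfies
$$\Pr_{Q_j}\big(|\hat P_{s_j}|\le b(j,s_j)\big)\le2\cdot2^{-j},$$
and is $\theta$-separated for all $\theta$ in some closed ball $B_j\subset B_{j-1}$ around $\theta_j$. Put
$$\epsilon_{j+1}=\min\big(\epsilon_j/2,\ 2^{-j-1}/s_j\big).$$

The $Q_j$ converge in total variation to a problem $Q_\infty$, at distance at most $2\epsilon_{j+1}\le2^{-j}/s_j$ from $Q_j$. It is $\theta^*$-separated for any $\theta^*\in\bigcap_jB_j$. The laws of $s_j$ examples under $Q_j$ and $Q_\infty$ differ by at most $2^{-j}$. Hence
$$\Pr_{Q_\infty}\big(|\hat P_{s_j}|\le b(j,s_j)\big)\le3\cdot2^{-j},$$
and the Borel–Cantelli lemma concludes. ∎

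**Theorem 6 (unavoidable functional bloat).** Assume Case M or Case B.

1. Suppose that $L(\hat P_s)\to0$ in probability on every exact problem. Then there is a problem, with an input density and with $L(f_{\theta^*})=0$ for some $\theta^*$, on which
$$\limsup_{s\to\infty}|\hat P_s|=\infty\quad\text{almost surely.}$$
2. Suppose instead that $\hat L(\hat P_s)=0$ almost surely on every exact problem. Let $k_s$ be any sequence with $V_{k_s}=o(s)$. Then there is a problem of the same kind on which, almost surely, $|\hat P_s|>k_s$ infinitely often.

**Remark.** For $\Sigma=\{\exp\}$, the function set of [14], Theorem D allows any $k_s=o(s^{1/4})$ in part 2. This covers any machine that first fits the data and then tries to shorten the program, as in lexicographic parsimony [18].

**Proof.** We check the hypothesis of Lemma 5. Fix $j,\theta,Q,\epsilon$. For every step labelling, $\pi_0$ is exact: it is solved by the program "if $h_\theta(x)=0$ then $\ell(x_1)$ else $f_\theta(x)$".

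*Part 1.* Take $b(j,s)=j$. By Theorem B, there is a $c$ such that $t\mapsto P(t,\gamma_\theta(t))$ has at most $c$ discontinuities for every $P\in\mathcal F_j$. Let $\ell$ alternate on $m\ge6c$ subintervals, with $m$ even, and group these into consecutive pairs.

Such a $P$ is constant inside all but at most $c$ pairs, and is wrong on half of each pair where it is constant. Under $\pi_0$, therefore,
$$L(P)\ge\frac\epsilon2\Big(1-\frac{2c}m\Big)\ge\frac\epsilon3.$$
Consistency gives $\Pr_{\pi_0}(|\hat P_s|\le j)\to0$, as required.

*Part 2.* Take $b(j,s)=k_s$. Draw $\ell$ uniformly among the step labellings on $s^3$ subintervals. With probability tending to 1, at least $n=\lceil\epsilon s/2\rceil$ examples come from the curve, all in different subintervals. Given their positions, their labels are independent fair bits.

By Theorem A, the probability that a member of $\mathcal F_{k_s}$ fits the first $n$ of them is at most $2^{o(n)}2^{-n}$. Hence $\Pr_{\pi_0}(|\hat P_s|\le k_s)$, averaged over $\ell$, tends to zero. Choose $s$ large and an $\ell$ for which this probability is at most the average. ∎

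The convergence rate of the ideal minimizer is lost as well.

**Theorem 7 (no distribution-free rate).** Assume Case M or Case B. For every $s$ and $\eta>0$, there are a $\theta$ and a $\theta$-separated problem on which $\mathbb E L(\hat P_s)\ge1/2-\eta$.

**Proof.** Extend the algorithm so that it evaluates $\hat P_s$ on a further input $X_{s+1}$, ignoring $Y_{s+1}$. The result is again a machine of arity $r$, or a black-box algorithm, and its leaf determines the predicted label. Choose $\theta$ for which Lemma 4 holds for this algorithm with $\epsilon=1$.

Draw $\ell$ uniformly among the step labellings on $m\ge s/\eta$ subintervals, and sample from $C_{\theta,\ell,0}$. With probability at least $1-s/m$, no training point lies in the subinterval of $X_{s+1}$. In that case $Y_{s+1}$ is a fair bit independent of the prediction. So, for some $\ell$, the prediction is wrong with probability at least $1/2-\eta/2$.

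By Lemma 4, this probability is at least $1/2-\eta$ under $C_{\theta,\ell,1/n}$ for large $n$. That problem is $\theta$-separated. ∎

**Remark (neural networks).** The proof applies to any machine that predicts $Y_{s+1}$, with or without producing a program. Take $\phi=\tanh$. The inputs of the final problem lie in a compact set on which $h_\theta\ne0$. A polynomial of degree at most $3r+3$ is a uniform limit, on compact intervals, of linear combinations of $3r+4$ tanh units [21, §3]. Hence a feedforward network with two inputs and $6r+9$ tanh units solves the problem exactly. These networks have finite VC-dimension, yet no machine of arity $r$ PAC-learns them, even improperly. The requirement that the machine halt on every problem is essential here.

We now turn to what remains of the positive result of [14]. The statistical argument is theirs.

**Proposition 8 (attainable no-bloat guarantees).** Let $d\ge1$. Let $k_s\to\infty$ be nondecreasing, with $V_{k_s}\le\log s$ for large $s$.

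1. If all primitives are algebraic, some machine is Universally Consistent and has a distribution-free rate. Whenever $L(P^*)=L^*$, it almost surely satisfies $|\hat P_s|\le|P^*|$ for all large $s$.
2. For any tame Σ and any probability measure $\nu$ on $\mathbb R^d$, some black-box algorithm is Universally Consistent and satisfies $|\hat P_s|\le k_s$. Whenever $L(P^*)=L^*$ and the law of $X$ has a density in $L^2(\nu)$ with respect to $\nu$, it almost surely satisfies $|\hat P_s|\le|P^*|$ for all large $s$.

**Proof.** Put $\lambda_s=s^{-1/3}$ and $\eta_s=\sup_{\mathcal F_{k_s}}|\hat L-L|$. By Theorem A, $\Pr(\eta_s>s^{-2/5})$ has a summable bound that does not depend on the problem. So $\eta_s=o(\lambda_s)$ almost surely, and $\mathbb E\eta_s\to0$ uniformly.

Let $\hat P_s$ minimize $\hat L(P)+\lambda_s|P|$ over a set $\mathcal C_s\subset\mathcal F_{k_s}$. For every $P\in\mathcal C_s$,
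$$L(\hat P_s)+\lambda_s|\hat P_s|\le L(P)+\lambda_s|P|+2\eta_s.\tag{3}$$
Enumerate programs for the finite unions of rational boxes. On every problem, their errors have infimum $L^*$. So (3) gives Universal Consistency if each of them eventually belongs to $\mathcal C_s$.

Since $L(\hat P_s)\ge L^*$, (3) also gives $|\hat P_s|\le k$ eventually, provided that $\mathcal C_s$ contains a program of size at most $k$ and error $L^*+o(\lambda_s)$.

*Part 1.* Take $\mathcal C_s=\mathcal F_{k_s}$. For fixed labels and shape, $\hat L$ is a semialgebraic function of the inputs and constants. By Theorem C, the index of an optimal shape and a vector of optimal constants can be chosen as semialgebraic functions of the inputs. A machine computes them. Taking expectations in (3) gives the rate.

*Part 2.* For each $k\le k_s$, put into $\mathcal C_s$ a finite $1/s$-net of $\mathcal F_k$ in $L^1(\nu)$, chosen inside $\mathcal F_k$. Add those of the first $s$ box programs that have size at most $k_s$. This list is finite and independent of the data, so a black-box algorithm can minimize over it.

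If $X$ has density $p\in L^2(\nu)$, the Cauchy–Schwarz inequality shows that $\mathcal C_s$ eventually contains a program of size at most $|P^*|$ and error at most $L^*+\|p\|_2s^{-1/2}$. This is $L^*+o(\lambda_s)$. ∎

**Remark.** Part 2 shows that Theorem 6(1) is sharp in two ways. No growth rate can be forced on all consistent algorithms, and the bad density cannot be required to be bounded. The lists $\mathcal C_s$ are built into the algorithm, and no claim of efficiency is made.

**Theorem 9 (dichotomy).** For a tame set Σ of unary analytic primitives and a dimension $d\ge1$, the following are equivalent.

(a) Either $d=1$, or every primitive is algebraic.

(b) Some machine is Universally Consistent and bloat-free.

(c) Some machine has a distribution-free rate.

For $d\ge2$, no black-box algorithm has property (b) or (c), whatever the tame set Σ.

**Proof.** If all primitives are algebraic, Proposition 8(1) gives (b) and (c).

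If $d=1$, Theorem B shows that each member of $\mathcal F_k$ is the indicator of a bounded number of points and intervals. It is therefore computed by a program without primitives, of size bounded in terms of $k$. The machine of Proposition 8(1) for the empty set of primitives then gives (b) and (c).

If $d=2$ and some primitive is transcendental, Theorems 6(1) and 7 exclude (b) and (c). Case B of the same theorems gives the black-box statement.

Finally, an algorithm in dimension $d>2$ yields one in dimension 2. Pad the inputs with zeros, and replace $x_3,\dots,x_d$ by the constant 0 in every program. This preserves sizes, errors and the kind of algorithm, so the negative results extend to all $d\ge2$. ∎

## 6. CONCLUSION

For tame unary primitives and at least two input variables, the no-bloat guarantee of [14] can be realized by a machine exactly when the primitives are algebraic. For black-box algorithms it cannot be realized at all. In particular, no combination of size-fair operators, size limits and parsimony pressure makes error-driven GP both consistent and bloat-free on every problem.

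The cause of bloat found here does not depend on introns, variation operators or noise. At a given sample size, an algorithm cannot always distinguish a problem that needs a large program from a nearby one that a small program solves. Its correct answer to the first is bloat on the second. A regularity assumption on the inputs removes this obstruction, as Proposition 8 shows.

We leave open the corresponding classification for least-squares regression, and for non-tame primitives such as the unrestricted sine. It would also be useful to know how many fitness evaluations bloat-free learning requires when the input density is bounded.
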